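\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vex}[1]{#1_{\text{vex}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}
\title{Degree bounds and rigidity for convex envelopes along rays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barrera, Moreno and Mu\~noz gave sufficient conditions, in any dimension, for the convex envelope of a function over a polytope to be its linear interpolation along the rays from the origin. We study how far this formula can reach under any conditions. Over a box of dimension $n\ge 3$, a non-affine polynomial for which the formula is exact has degree greater than $\sqrt{n/5}$. This order is tight: over the unit cube we construct non-convex ray-concave polynomials of degree $O(\sqrt n)$ for which it is exact. We also show that the original conditions are rigid when $n\geq 3$. If the polytope contains the origin, only affine functions satisfy them. Over a box that does not contain the origin, every real-analytic function that satisfies them is already convex.
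\end{abstract}
\maketitle

\section{Introduction}

Global optimization methods replace non-convex functions by convex underestimators, and they benefit from knowing the best one explicitly.

\begin{definition}
The \emph{convex envelope} $\vex{f}$ of a function $f$ over a polytope $P$ is the pointwise largest convex function that is at most $f$ on $P$.
\end{definition}

Explicit non-polyhedral envelopes are scarce beyond two variables. Barrera, Moreno and Mu\~noz~\cite{BMM} proposed a construction that makes sense in every dimension.

\begin{definition}
For $v\in P\setminus\{0\}$, let $[v^-,v^+]$ be the intersection of $P$ with the ray $\{tv: t\ge0\}$, where $v^+$ is the endpoint farther from the origin. The function $f$ is \emph{ray-concave} if it is concave on each of these segments. Its \emph{ray secant} is the function $g$ that is affine on each segment and agrees with $f$ at both endpoints.
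\end{definition}

Their main result \cite[Theorem 1]{BMM} states that $\vex{f}=g$ whenever $f$ is continuously differentiable on $P$, ray-concave and convex on every facet, and $g$ is positively homogeneous. The envelopes they compute with it are all bivariate. It is natural to ask which functions the theorem covers in higher dimension, and how many more a better theorem could cover.

The answer to the first question is restrictive. We show that when $n\ge3$ and $0\in P$, only affine functions satisfy these hypotheses. When $n\geq 3$ and $0\notin P$, every analytic function that satisfies them is convex, provided that $P$ is a box or has at least $n+3$ facets in general position. Part of this rigidity can be removed, because convexity on the facets through the origin is not needed.

\begin{example}\label{ex:rational}
Over $[0,1]^n$, for every $n\ge2$ and $x\neq0$,
\[
f(x)=-\frac{\sum_{i<j}x_ix_j}{1+\sum_i x_i}
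\qquad\text{has}\qquad
\vex{f}(x)=g(x)=-\frac{\sum_{i<j}x_ix_j}{\max_i x_i+\sum_i x_i}.
\]
\end{example}

Our main result is an obstruction that no change of hypotheses can remove. If $f$ is a non-affine polynomial and $\vex{f}=g$ over a box of dimension $n\geq 3$, then $\deg f>\sqrt{n/5}$. Over the unit cube, degree $O(\sqrt n)$ is attained by a ray-concave polynomial. More generally, suppose that the envelope over the cube is positively homogeneous, and that $f$ is convex whenever $r$ of its variables are fixed at $1$. Then the least degree of a non-linear example is $\Theta(\sqrt{n/r})$. The obstruction has a quantitative form for ray-concave functions that are holomorphic and bounded by $1$ on the polydisc of radius $2$: under the same two conditions, the largest possible gap between $f$ and $\vex{f}$ decays as $\exp(-\Theta(\sqrt{n/r}))$.

\section{Literature review}

The closest work is \cite{BMM}, from which we take the ray secant and the subdivision of $P$ by cones over facets. Its envelope for $xy/(x+y-xy)$ is applied to network reliability in \cite{BMMR}. Secants through a vertex also appear in the recent work \cite{BBKM}, for the function $x/(1-y)$ over a polygon. For functions on a box that are convex whenever one variable is fixed, Jach, Michaels and Weismantel~\cite{JMW} show that secants suffice, but their directions come from an optimization problem. Our bounds concern secants that lie on rays from a single point.

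Positively homogeneous envelopes over the cube are familiar from submodularity. The main instance is the Lov\'asz extension \cite{Lovasz}, which Tawarmalani, Richard and Xiong~\cite{TRX} use to derive many explicit envelopes. Wu, He and Tawarmalani~\cite{WHT} compute convex envelopes through sublinear ones, and give examples where the two agree and where they differ. These works give sufficient conditions, formulas and algorithms. We are not aware of an earlier lower bound on the degree of a polynomial whose envelope is its ray secant, or of the rigidity statements proved here.

Our tools come from approximation theory. The lower bound uses the symmetrization of Minsky and Papert~\cite{MP} and the discrete form of Markov's inequality due to Ehlich and Zeller~\cite{EZ} and Rivlin and Cheney~\cite{RC}. Nisan and Szegedy~\cite{NS} combined these to show that approximating the OR function requires degree $\Omega(\sqrt n)$. The new step here is to extract an approximation of $1/j$ from the exactness of an envelope. The upper bound starts from the classical Chebyshev approximation of a reciprocal (see, e.g., \cite{SV}).

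\section{Limits of convex envelopes along rays}

Throughout, $P\subset\R^n$ is a polytope with non-empty interior and $n\ge2$. We call $f$ \emph{analytic} if it is real-analytic on a neighborhood of $P$. We write $Q=[0,1]^n$, $\one$ for the all-ones vector, and $Q_I=\{x\in Q: x_i=1 \text{ for } i\in I\}$.

\begin{definition}
For $1\le r\le n$, let $\cC_{n,r}$ be the set of continuously differentiable $f:Q\to\R$ such that $\vex{f}$ is positively homogeneous and $f$ is convex on $Q_I$ whenever $|I|=r$.
\end{definition}

We use some standard facts about a continuous $f$ on a polytope \cite[\S\S10, 17]{Rock}. The envelope is continuous, and $\vex{f}(x)$ is the minimum of $\sum_j\lambda_jf(y^j)$ over convex combinations $x=\sum_j\lambda_jy^j$ of points of $P$. In particular, $\vex{f}=f$ on every face on which $f$ is convex. It follows that the members of $\cC_{n,r}$ vanish at $0$, and that a continuously differentiable $f$ belongs to $\cC_{n,1}$ if and only if $f(0)=0$ and $\vex{f}=g$.

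\begin{theorem}\label{thm:degree}
Let $1\le r\le n$.
\begin{enumerate}
\item[(a)] Every non-linear polynomial in $\cC_{n,r}$ has degree greater than $\sqrt{n/(5r)}$.
\item[(b)] The class $\cC_{n,r}$ contains a non-convex ray-concave polynomial of degree at most $3\lceil150\sqrt{n/r}\,\rceil$.
\end{enumerate}
\end{theorem}

We have not optimized the constants. Moving the origin away from a vertex does not help.

\begin{corollary}\label{cor:box}
Let $P\subset\R^n$ be any box, $n\ge3$, and let $f$ be a non-affine polynomial with $\vex{f}=g$. Then $\deg f>\sqrt{n/5}$. If the origin is not a vertex of $P$, then $g$ is affine and $\deg f\ge n+1$.
\end{corollary}

\begin{remark}
Neither lower bound assumes ray-concavity. Both concern a single envelope in all $n$ variables, so they do not prevent using the ray secant on individual terms with few variables.
\end{remark}

\begin{theorem}\label{thm:gap}
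Let $\Gamma_{n,r}$ be the supremum of $\max_Q(f-\vex{f})$ over the ray-concave $f\in\cC_{n,r}$ that extend holomorphically to $\{z\in\mathbb{C}^n:\|z\|_\infty<2\}$ with $|f|\le1$. There are absolute constants $c,C>0$ such that, for all $1\le r\le n$,
\[ e^{-C\sqrt{n/r}}\le\Gamma_{n,r}\le Ce^{-c\sqrt{n/r}}. \]
\end{theorem}

The last theorem concerns the hypotheses of \cite{BMM}. We say that the facets of $P$ are in \emph{general position} if any $n+1$ of the affine functions that define them are linearly independent. This property does not depend on the position of the origin.

\begin{theorem}\label{thm:rigid}
Let $n\ge3$, and let $f$ be continuously differentiable and ray-concave on $P$.
\begin{enumerate}
\item[(a)] If $0\in P$ and $f$ is convex on every facet of $P$, then $f$ is affine.
\item[(b)] Suppose that $0\notin P$, and that $P$ is a box or has at least $n+3$ facets, all in general position. If $f$ is analytic and $\vex{f}=g$, then $f$ is convex on $P$.
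\end{enumerate}
\end{theorem}

We need two classical inequalities for a univariate polynomial $q$ of degree at most $d$ \cite[Chapter 4]{DL}. \emph{Markov's inequality} says that if $q$ is real and $\max q-\min q\le\omega$ on an interval of length $L$, then $|q'|\le d^2\omega/L$ there. \emph{Bernstein's inequality} implies that if $q$ is complex and $|q|\le1$ on $[-1,1]$, then $|q(\zeta)|\le(2|\zeta|+1)^d$ for all $\zeta\in\mathbb{C}$.

\subsection{The lower bound over the cube}

The first lemma is an instance of the argument in \cite{EZ,RC}.

\begin{lemma}\label{lem:recip}
Let $d\ge1$. No real polynomial $\rho$ of degree at most $d-1$ satisfies $1/j\le\rho(j)\le1/j+1/5$ for all $j=1,\dots,5d^2$.
\end{lemma}
\begin{proof}
Suppose that $\rho$ does, and let $\mu$ be the maximum of $|\rho'|$ on $[1,5d^2]$. Then $\mu\ge\rho(1)-\rho(2)\ge3/10$. The values at the integers lie in $[0,6/5]$, so $\max\rho-\min\rho\le6/5+\mu\le5\mu$ on the interval. Markov's inequality gives $5d^2-1\le5(d-1)^2$, which is false.
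\end{proof}

For $f\in\cC_{n,r}$, define
\[ \Lambda=\nabla f(0)^\intercal\one-f(\one). \]
This number controls the distance from $\vex{f}$ to a linear function, and it must be small when $f$ is close to a polynomial of low degree.

\begin{lemma}\label{lem:key}
Every $f\in\cC_{n,r}$ satisfies
\begin{equation}\label{eq:sandwich}
0\le\nabla f(0)^\intercal x-\vex{f}(x)\le\Lambda\qquad\text{for all }x\in Q.
\end{equation}
Suppose also that $\Lambda>0$, $d\ge 1$ and $n\ge5rd^2$. If a real polynomial $p$ of degree at most $d$ satisfies $|f-p|\le\varepsilon$ and $\|\nabla f-\nabla p\|_1\le\varepsilon$ on $Q$, then
\begin{equation}\label{eq:key}
\frac{rd^2}{n}+\frac{5d^2\varepsilon}{\Lambda}>\frac15.
\end{equation}
\end{lemma}
\begin{proof}
For $0<t\le1$ we have $\vex{f}(x)=\vex{f}(tx)/t\le f(tx)/t$. Letting $t\to0$ shows that $U(x)=\nabla f(0)^\intercal x-\vex{f}(x)$ is non-negative. Since $U$ is concave and positively homogeneous, it is superadditive. Hence $U(x)\le U(x)+U(\one-x)\le U(\one)=\Lambda$, which proves \eqref{eq:sandwich}.

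Subtract $f(\one)\one^\intercal x/n$ from each of $f$, $\vex{f}$ and $p$, and average over all permutations of the variables. Call the results $\bar f$, $\bar h$ and $\bar p$. The two error bounds remain valid for $\bar f-\bar p$, and $\nabla\bar f(0)=(\Lambda/n)\one$. The function $\bar h$ is symmetric, convex and positively homogeneous. It vanishes at $\one$, and it equals $\bar f$ at every point with at least $r$ coordinates equal to $1$. By Jensen's inequality and \eqref{eq:sandwich},
\[ 0=\bar h\Big(\frac{\one^\intercal x}{n}\one\Big)\le\bar h(x)\le\frac{\Lambda}{n}\one^\intercal x. \]

Let $v(k,t)$ have its first $k$ coordinates equal to $1$ and the others equal to $t\in[0,1]$. Since $v(k,t)=t\one+(1-t)v(k,0)$, convexity of $\bar h$ gives
\begin{equation}\label{eq:strip}
0\le\bar f(v(k,t))\le(1-t)\bar f(v(k,0))\le\frac{\Lambda k}{n}\qquad(r\le k\le n).
\end{equation}
Define
\[ \pi(k)=\frac{\partial}{\partial t}\,\bar p(v(k,t))\Big|_{t=0}. \]
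The symmetric polynomial $\bar p$ is a polynomial of degree at most $d$ in the power sums $\sum_ix_i^j$. At $v(k,t)$ these sums equal $k+(n-k)t^j$. Therefore $\pi$ is a polynomial in $k$ of degree at most $d$.

For $k\ge r$, \eqref{eq:strip} shows that the derivative of $t\mapsto\bar f(v(k,t))$ at $0$ is non-positive. It also shows that $t\mapsto\bar p(v(k,t))$ takes values in $[-\varepsilon,\Lambda k/n+\varepsilon]$. Using the gradient bound and Markov's inequality, we obtain
\[
|\pi(0)-\Lambda|\le\varepsilon,\qquad
-d^2\Big(\frac{\Lambda k}{n}+2\varepsilon\Big)\le\pi(k)\le\varepsilon\quad(r\le k\le n).
\]
Now consider
\[ \rho(j)=\frac1\Lambda\Big(\frac{\pi(0)-\pi(jr)}{j}+2\varepsilon\Big), \]
which is a polynomial of degree at most $d-1$. For $j=1,\dots,5d^2$ we have $r\le jr\le n$, so
\[ \frac1j\le\rho(j)\le\frac1j+\frac{rd^2}{n}+\frac{(2d^2+3)\varepsilon}{\Lambda}. \]
As $2d^2+3\le5d^2$, Lemma~\ref{lem:recip} yields \eqref{eq:key}.
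\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}(a)]
Let $f\in\cC_{n,r}$ have degree $d\ge1$ with $n\ge5rd^2$. We show that $f$ is linear. With $p=f$ and $\varepsilon=0$, inequality \eqref{eq:key} fails, so $\Lambda=0$. By \eqref{eq:sandwich}, $\vex{f}$ is linear. Thus $f-\vex{f}$ is a polynomial that vanishes on every $Q_I$ with $|I|=r$.

Expand this polynomial in the variables $y_i=1-x_i$. Each monomial must contain a variable from every set of $r$ indices, so it contains at least $n-r+1$ variables. Since $n-r+1>d$, there are no such monomials, and $f=\vex{f}$.
\end{proof}

\subsection{A matching construction}

We look for a function of the form
\begin{equation}\label{eq:construction}
f(x)=\psi(s)\frac{\|x\|_2^2}{r}+\varphi(s),\qquad s=\frac{\one^\intercal x}{r}\in[0,N],\qquad N=\frac nr.
\end{equation}
If $\psi(s)$ were $1/s$, the first term would be convex and positively homogeneous. Our polynomial $\psi$ will be close to a multiple of $1/s$ for $s\ge1$, a range that includes the faces $Q_I$.

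\begin{lemma}\label{lem:univariate}
Let $N\ge1$ and $m=\lceil150\sqrt N\rceil$. There are polynomials $K,\psi,\varphi$, with $\deg\psi\le3m-2$, $\deg\varphi\le3m-1$ and $\varphi(0)=\varphi'(0)=0$, such that
\begin{enumerate}
\item[(i)] $K>0$ and $\psi>0$ on $(0,N]$;
\item[(ii)] $(s^2\psi)''=sK$ and $\varphi''=-2K$;
\item[(iii)] $1/\psi$ is concave and $\psi+\varphi$ is convex on $[1,N]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=1/5000$, and let $T_m$ be the Chebyshev polynomial of degree $m$. We have $|T_m|\le1$ on $[-1,1]$ and $T_m(1+2\eta/N)\ge1+2\eta m^2/N\ge10$. Define
\[
K(t)=\left[\frac{10}{9(t+\eta)}\left(1-\frac{T_m(1-2t/N)}{T_m(1+2\eta/N)}\right)\right]^3 .
\]
The inner parenthesis vanishes at $t=-\eta$, so $K$ is a polynomial of degree $3m-3$. Since $(11/9)^3<2$,
\begin{equation}\label{eq:K}
1\le(t+\eta)^3K(t)\le2\qquad(0\le t\le N).
\end{equation}
Let $\varphi$ be determined by $\varphi''=-2K$ and $\varphi(0)=\varphi'(0)=0$, and put
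\[
A(s)=\int_0^stK(t)\,dt,\qquad B(s)=\int_0^st^2K(t)\,dt,\qquad \psi(s)=\frac{A(s)}s-\frac{B(s)}{s^2}.
\]
Then $\psi$ and $\varphi$ are polynomials of the stated degrees. The identity $s^2\psi(s)=\int_0^s(s-t)tK(t)\,dt$ gives (i) and (ii).

For (iii), fix $s\in[1,N]$ and write $u=s/\eta\ge5000$, $\kappa=s^2K/A$ and $\beta=B/(sA)$. Differentiation gives
\[
\psi=\frac As(1-\beta),\qquad \psi'=-\frac A{s^2}(1-2\beta),\qquad \psi''=\frac A{s^3}(2-6\beta+\kappa).
\]
Consequently,
\begin{align}
\psi\psi''-2(\psi')^2&=\frac{A^2}{s^4}\big(\kappa(1-\beta)-2\beta^2\big),\label{eq:first}\\
\psi''+\varphi''&=\frac A{s^3}\big(2-6\beta+\kappa-2s\kappa\big).\label{eq:second}
\end{align}
Let $A_0=\int_0^st(t+\eta)^{-3}dt=s^2/(2\eta(s+\eta)^2)$. By \eqref{eq:K}, we have $A_0\le A\le2A_0$ and
\[ 0\le B\le\frac{2s^2}{(s+\eta)^2}\int_0^s\frac{dt}{t+\eta}=4\eta A_0\ln(1+u). \]
Since $8\ln(1+u)\le\sqrt u$ for $u\ge5000$, it follows that
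\[
\frac1{1+u}\le\kappa\le\frac4{1+u},\qquad 0\le\beta\le\frac{4\ln(1+u)}{u}\le\frac1{2\sqrt u}<\frac1{100}.
\]
Hence $\kappa(1-\beta)\ge0.99/(1+u)>1/(2u)\ge2\beta^2$, and \eqref{eq:first} is positive. This means that $(1/\psi)''<0$. Also $s\kappa\le4\eta$, so \eqref{eq:second} is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}(b)]
Define $f$ by \eqref{eq:construction} and Lemma~\ref{lem:univariate}. Its degree is at most $3m$, and $f(0)=0$, $\nabla f(0)=0$. For $x\in Q\setminus\{0\}$ we have $\|x\|_2^2/r\le s$, so (ii) gives
\[
\frac{d^2}{dt^2}f(tx)\Big|_{t=1}=sK(s)\Big(\frac{\|x\|_2^2}{r}-2s\Big)<0 .
\]
Thus $f$ is strictly concave along rays. In particular, it is not convex.

Let $|I|=r$, and let $y$ be the vector of free coordinates on $Q_I$. There $s\in[1,N]$ is affine in $y$, and
\[ f=(\psi+\varphi)(s)+\frac1r\cdot\frac{\|y\|_2^2}{1/\psi(s)}. \]
The map $(y,w)\mapsto\|y\|_2^2/w$ is jointly convex for $w>0$ and non-increasing in $w$. By (iii), $f$ is convex on $Q_I$.

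It remains to show that $\vex{f}$ is positively homogeneous. Take $x\in\inte Q$, and let $\ell(y)=b^\intercal y+b_0$ support $\vex{f}$ at $x$. Then $\ell\le f$, and $x$ is a convex combination of \emph{contact points}, that is, points where $f=\ell$. Fix an index $i$ that maximizes $b_i$.

We claim that $y_i=1$ for every contact point $y\ne0$. By strict concavity along its ray, $y=y^+$, so $y_j=1$ for some $j$. If $y_i<1$, a small step in the direction $e_i-e_j$ stays in $Q$, preserves $s$ and decreases $\|y\|_2$. It therefore decreases $f$ without decreasing $\ell$, which contradicts $\ell\le f$.

Since $x_i<1$, the origin must be a contact point, and so $b_0=0$. On $\inte Q$, the envelope is thus the supremum of the linear underestimators of $f$. It is positively homogeneous there, and by continuity on all of $Q$.
\end{proof}

For $r\le n-2$ this envelope is not polyhedral, because $f$ is strictly convex on $Q_I$ in the direction $e_i-e_j$ for distinct $i,j\notin I$.

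\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For the upper bound we may assume $n\ge10r$, since $\Gamma_{n,r}\le2$. Let $d=\lfloor\sqrt{n/(10r)}\rfloor$, and let $p$ be the Taylor polynomial of $f$ at $0$ of degree $d$. By Cauchy's estimate on complex lines through $0$, the homogeneous part of $f$ of degree $k$ has modulus at most $(3/4)^k$ for $\|z\|_\infty\le3/2$. Hence $|f-p|\le3(3/4)^d$ there.

For $x\in Q$ and $w\in\{\pm1\}^n$, apply Cauchy's estimate to $\zeta\mapsto(f-p)(x+\zeta w)$ on $|\zeta|\le1/2$. This gives $\|\nabla f-\nabla p\|_1\le6(3/4)^d$ on $Q$. As $rd^2/n\le1/10$, Lemma~\ref{lem:key} yields $\Lambda\le300d^2(3/4)^d$. Ray-concavity gives $f(x)\le\nabla f(0)^\intercal x$, so $f-\vex{f}\le\Lambda$ by \eqref{eq:sandwich}.

For the lower bound, take the polynomial \eqref{eq:construction}, of degree $D\le453\sqrt{n/r}$. It has $\Lambda=-f(\one)>0$, and $-\Lambda\le f\le0$ on $Q$ by \eqref{eq:sandwich} and ray-concavity. On the diagonal, $f-\vex{f}$ is the non-negative polynomial $f(t\one)+t\Lambda$, whose derivative at $0$ is $\Lambda$. By Markov's inequality its maximum is at least $\Lambda/D^2$.

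For $v,w\in[-2,2]^n$, the polynomial
\[ (\sigma,\tau)\mapsto f\Big(\tfrac12\one+\tfrac\sigma9\big(v-\tfrac12\one\big)+\tfrac\tau9w\Big) \]
is bounded by $\Lambda$ on $[-1,1]^2$, and equals $f(v+\mathrm{i}w)$ at $(9,9\mathrm{i})$. Bernstein's inequality in each variable gives $|f|\le19^{2D}\Lambda$ on the polydisc. Rescaling $f$, we obtain $\Gamma_{n,r}\ge D^{-2}19^{-2D}$.
\end{proof}

\subsection{On the position of the origin}

We now return to a general polytope. A facet is \emph{lateral} if its hyperplane contains the origin. Any other facet $F$ is an \emph{out-facet}, with inequality $a_F^\intercal x\le1$, or an \emph{in-facet}, with inequality $a_F^\intercal x\ge1$. On these facets $g=f$. For $v\in P\setminus\{0\}$ we have $v^+=v/\gamma(v)$, where $\gamma(v)>0$ is the maximum of $a_F^\intercal v$ over the out-facets.

The next lemma identifies what is needed from the hypotheses of \cite{BMM}. Its sufficiency part follows their strategy of proving convexity on each cone and then comparing derivatives across cones.

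\begin{lemma}\label{lem:criterion}
Let $f$ be continuous on $P$ and continuously differentiable on $P\setminus\{0\}$. Then $\vex{f}=g$ if and only if
\begin{enumerate}
\item[(i)] $g\le f$;
\item[(ii)] $f$ is convex on every out-facet;
\item[(iii)] $g-c$ is positively homogeneous for some constant $c$.
\end{enumerate}
If $0\in P$, condition {\rm(iii)} always holds with $c=f(0)$.
\end{lemma}
\begin{proof}
The last assertion follows from the definition of $g$. Assume (i)--(iii), and subtract $c$ from $f$. Then $g(v)=\gamma(v)f(v/\gamma(v))$ for $v\neq0$, and $g$ is continuous on $P$. For an out-facet $F$, the restriction of $g$ to $P\cap\cone F$ is a perspective of $f|_F$, so it is convex. At $v\in\inte P\setminus\{0\}$, the one-sided derivative in a direction $w$ is
\[
g'(v;w)=\nabla f(v^+)^\intercal w+E\,\gamma'(v;w),\qquad E=f(v^+)-\nabla f(v^+)^\intercal v^+ .
\]
By (i), $f(tv^+)\ge tf(v^+)$ for $t$ slightly below $1$, so $E\ge0$. As $\gamma$ is convex, $g'(v;w)+g'(v;-w)\ge0$. Along a segment in $\inte P\setminus\{0\}$, then, $g$ has finitely many convex pieces and its derivative never jumps down. Since $n\ge2$, continuity makes $g$ convex on $P$. Every convex underestimator of $f$ lies below the secants of $f$, so $\vex{f}=g$.

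Conversely, let $\vex{f}=g$. Then (i) and (ii) are immediate, and we need (iii) only when $0\notin P$. For $x\in\inte P$, let $c(x)$ be the constant term of the affine function $t\mapsto g(tx)$. An affine function $\ell$ that supports $g$ at $x$ agrees with $g$ on $[x^-,x^+]$, so $\ell(0)=c(x)$.

Fix $x,y\in\inte P$ and $\delta\in(0,1)$ with $(1\pm\delta)[x,y]\subset P$. For $k=0,\dots,M$, let $\ell_k$ support $g$ at $x^k=x+k(y-x)/M$, with the two end functions chosen independently of $M$. The difference $\Delta_k=\ell_k-\ell_{k-1}$ is non-negative at $(1\pm\delta)x^k$ and non-positive at $x^{k-1}$. Hence
\[ \delta|\Delta_k(0)|\le2\Delta_k(x^k)\le\frac2M\nabla\Delta_k^\intercal(y-x). \]
Summing over $k=1,\dots,M$ gives $\delta|c(y)-c(x)|\le\frac2M(\nabla\ell_M-\nabla\ell_0)^\intercal(y-x)$, which tends to $0$. So $c$ is constant. The identity $g(v)-c=\gamma(v)\big(f(v/\gamma(v))-c\big)$ now holds on $\inte P$, and by continuity on $P$. This proves (iii).
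\end{proof}

When $0\notin P$, the cones over the in-facets subdivide $\cone P$, and so do the cones over the out-facets. We say that an in-facet $F$ and an out-facet $F'$ are \emph{paired} if $\cone F\cap\cone F'$ has non-empty interior. Pairs correspond to the full-dimensional regions of \cite{BMM}.

\begin{remark}\label{rem:paired}
A box with $0\notin P$ has an in-facet, and it has an out-facet for every coordinate. Any non-parallel in-facet $F$ and out-facet $F'$ are paired. Indeed, near a relative interior point of $F\cap F'$, the rays through $\inte P$ enter through $F$ and leave through $F'$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
Write $P=\prod_i[l_i,u_i]$. If the origin is a vertex, rescale the coordinates, subtract $f(0)$ and apply Theorem~\ref{thm:degree}(a) with $r=1$. Otherwise $P$ has at least $n+1$ non-lateral facets, and $f-g$ vanishes on all of them. It is therefore enough to show that $g$ is affine.

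Suppose that $0\in P$, so that $l_i<0<u_i$ for some $i$. Subtracting an affine function, assume $f(0)=0$ and $\nabla f(0)=0$. Then $g$ extends to a sublinear function on $\cone P$, and $g\le0$ as in the proof of \eqref{eq:sandwich}. Thus $g(x+te_i)\le g(x)+g(te_i)\le g(x)$ for all real $t$, so $g$ does not depend on $x_i$. Since $g=f$ on the facet $x_i=u_i$, the function $g$ is a polynomial. Being positively homogeneous, it is linear.

Suppose that $0\notin P$. By Lemma~\ref{lem:criterion} we may assume that $g$ is positively homogeneous. For a non-lateral facet $F\subset\{x_i=b\}$, the function $g$ agrees on $P\cap\cone F$ with
\[ R_F(x)=\frac{x_i}{b}\,f\Big(\frac{b}{x_i}\,x\Big), \]
a rational function whose denominator is a power of $x_i$. Paired facets give the same rational function. By Remark~\ref{rem:paired}, each in-facet $F$ is paired with an out-facet of another coordinate. So $R_F$ is a polynomial, and hence linear. Since $n\ge3$, any two in-facets are paired with a common out-facet. These linear functions therefore coincide, and $g$ is linear.
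\end{proof}

\subsection{Rigidity under ray-concavity}

We use the following observation twice: a differentiable concave function on an interval is zero if it vanishes at both ends and its derivative vanishes at one end.

\begin{lemma}\label{lem:wall}
Let $0\notin P$, let $f$ be analytic and ray-concave, and let $g$ be positively homogeneous. If some facet is paired with two different facets, then $f=g$.
\end{lemma}
\begin{proof}
Let $F$ be that facet. For $y$ in its relative interior, the ray through $y$ meets $P$ in a segment with endpoints $y$ and $\tau(y)y$, where $\tau(y)\ne1$. If $F$ is an in-facet, $1/\tau(y)$ is the maximum of $a_{F'}^\intercal y$ over the out-facets. Otherwise it is the minimum over the in-facets. The relative interior of $F$ is connected, so it contains a point $p$ at which two facets attain this extremum.

For a dense set of directions $w$ parallel to $F$, these two facets have different values of $a_{F'}^\intercal w$. Fix such a $w$. Then $\tau(p+\sigma w)$ equals $\tau_1(\sigma)$ for small $\sigma\ge0$ and $\tau_2(\sigma)$ for small $\sigma\le0$, where $\tau_1,\tau_2$ are analytic near $0$ and $\tau_1'(0)\ne\tau_2'(0)$. Let $J$ be the closed interval between $1$ and $\tau(p)$. The function
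\[ H(\sigma,t)=f\big(t(p+\sigma w)\big)-tf(p+\sigma w) \]
is analytic on an open rectangle containing $\{0\}\times J$, and $H(\sigma,1)=0$. By homogeneity of $g$, each $H(\sigma,\tau_i(\sigma))$ vanishes on one side of $\sigma=0$. By analyticity it vanishes on both sides.

Suppose that $H\not\equiv0$, and write $H=\sigma^kH_1$ with $H_1$ analytic and $H_1(0,\cdot)\not\equiv0$ on $J$. Then $H_1$ also vanishes on the three curves $t=1$, $t=\tau_1(\sigma)$ and $t=\tau_2(\sigma)$. The last two cross transversally at $(0,\tau(p))$, so $\nabla H_1=0$ there. Ray-concavity gives $\partial_t^2H_1(\sigma,t)\le0$ for $t\in\inte J$ and small $\sigma>0$, and so $H_1(0,\cdot)$ is concave on $J$. By the observation it vanishes on $J$, a contradiction.

Hence $H\equiv0$ for a dense set of directions. By analyticity along these lines and continuity, $f(ty)=tf(y)$ for all $y\in F$ near $p$ and $t$ near $1$. Euler's identity $\nabla f(x)^\intercal x=f(x)$ therefore holds near $p$, and by analyticity on all of $P$. So $f$ is linear along rays, and $f=g$.
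\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
(a) Subtracting an affine function, assume $f(0)=0$ and $\nabla f(0)=0$. Ray-concavity gives $g\le f\le0$, and $g$ is sublinear by Lemma~\ref{lem:criterion}. It suffices to show that $g$ vanishes at an interior point, because a convex function with an interior maximum is constant. On a lateral facet, convexity and $\nabla f(0)=0$ give $f\ge0$, so $f=0$ there. We distinguish cases by the number of lateral facets. If there are none, the origin is an interior point and we are done.

Suppose that there is exactly one, say $L$. In suitable linear coordinates, $\cone P=\{x_n\ge0\}$. The sublinear extension of $g$ vanishes on $\{x_n=0\}$, so $g(x)=\theta x_n$ for some $\theta$. Let $p$ be a vertex outside $L$. The edges at $p$ lie in out-facets, where $f=g$, and their directions span $\R^n$. Hence $\nabla f(p)=\theta e_n$. By the observation, $t\mapsto f(tp)-\theta tp_n$ vanishes on $[0,1]$. Differentiating at $0$ gives $\theta=0$.

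Suppose that there are at least two. Then the origin lies in a face $L_1\cap L_2$ of dimension $n-2\ge1$, where $L_1,L_2$ are lateral facets. Take $v\ne0$ in this face and let $p=v^+$, which lies in the same face. Since $f$ vanishes on both facets, $f(p)=0$ and $\nabla f(p)=0$. The point $p$ also lies in an out-facet $F$, and convexity gives $f\ge0$ on $F$. Thus $f=0$ on $F$, and $g=0$ on the full-dimensional set $P\cap\cone F$.

(b) By Lemma~\ref{lem:criterion} we may assume that $g$ is positively homogeneous. By Lemma~\ref{lem:wall}, it suffices to find a facet that is paired with two others. For a box, Remark~\ref{rem:paired} provides one.

In the other case, suppose that there is none. Then the two subdivisions of $\cone P$ coincide. General position allows at most $n$ lateral facets, so there are at least three other facets, and the subdivision has at least two cones. Choose two that meet in dimension $n-1$, with in-facets $F_1,F_2$ and out-facets $F_1',F_2'$. The non-zero vectors $a_{F_1}-a_{F_2}$ and $a_{F_1'}-a_{F_2'}$ are both orthogonal to the intersection, so they are proportional. This gives a linear dependence among four of the functions $a_F^\intercal x-1$. As $4\le n+1$, it contradicts general position.
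\end{proof}

\section{Examples on the sharpness of the assumptions}

We first verify Example~\ref{ex:rational}, and then show what happens when the other assumptions are relaxed.

\begin{example}
Let $f$ be as in Example~\ref{ex:rational}, and write $S=\one^\intercal x$. Along a ray, $f(tx)$ is a non-positive multiple of the convex function $t^2/(1+tS)$, so $f$ is ray-concave. Moreover,
\[ 2f(x)=\frac{\|x\|_2^2-1}{1+S}+1-S . \]
On the facet $x_i=1$, the fraction is $\sum_{j\ne i}x_j^2/(1+S)$, which is convex. Lemma~\ref{lem:criterion} gives the stated envelope. Thus rational functions of fixed degree escape Theorem~\ref{thm:degree}, and Theorem~\ref{thm:rigid}(a) fails if the lateral facets are exempted. Theorem~\ref{thm:gap} does not apply, because $f$ has a pole at $-\one/n$.
\end{example}

\begin{example}
The quadratic $-\sum_{i<j}x_ix_j$ has the positively homogeneous envelope $-\sum_{i<j}\min\{x_i,x_j\}$ over $Q$ \cite{Lovasz,TRX}, and it belongs to $\cC_{n,n-1}$. So homogeneity of the envelope alone does not force a large degree. By Theorem~\ref{thm:degree}, however, a non-linear polynomial of degree $d$ with such an envelope must be non-convex on some face $Q_I$ with $|I|=\lfloor n/(5d^2)\rfloor$.
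\end{example}

\begin{example}
Over $[0,1]^{n-1}\times[1,2]$, the polynomial
\[ f(x)=(x_n-1)(2-x_n)\prod_{i<n}(1-x_i) \]
is non-negative and vanishes on all non-lateral facets. Hence $\vex{f}=g=0$, and the bound $n+1$ in Corollary~\ref{cor:box} is attained.
\end{example}

\begin{example}
Theorem~\ref{thm:rigid}(a) fails for $n=2$, as $-x_1x_2$ on $[0,1]^2$ shows. It also needs differentiability at the origin. Consider $f(x)=6\|x\|_2-x_1x_2x_3$ on $[0,1]^3$, which is ray-concave and not convex. It is clearly convex on the lateral facets. On an out-facet, the Hessian of the first term has eigenvalues at least $6\cdot3^{-3/2}>1$, and that of the second has eigenvalues $\pm1$. So $f$ is convex on every facet.
\end{example}

\begin{example}
The count $n+3$ in Theorem~\ref{thm:rigid}(b) is best possible. The polytope $\{x\ge0:1\le\one^\intercal x\le2\}$ has $n+2$ facets in general position. On it, $f(x)=(\one^\intercal x-1)(2-\one^\intercal x)$ is ray-concave and not convex, and $\vex{f}=g=0$.

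Analyticity cannot be replaced by smoothness either. Given any $P$ with $0\notin P$, choose a paired in-facet $F$ and out-facet $F'$. Let $\chi\ge0$ be a non-zero $C^\infty$ function on $\R^n\setminus\{0\}$ that is constant along rays and supported in the interior of $\cone F\cap\cone F'$. Then
\[ f(x)=\chi(x)\,(a_F^\intercal x-1)(1-a_{F'}^\intercal x) \]
is ray-concave, vanishes on the boundary of $P$, and is positive somewhere inside. It satisfies every hypothesis of \cite[Theorem 1]{BMM} and is not convex.
\end{example}

\begin{thebibliography}{99}

\bibitem{BMM}
J.~Barrera, E.~Moreno, and G.~Mu\~noz, \emph{Convex envelopes for ray-concave functions}, arXiv:2105.03532 (2021). Statements are quoted from the arXiv version.

\bibitem{BMMR}
J.~Barrera, E.~Moreno, G.~Mu\~noz, and P.~Romero, \emph{Exact reliability optimization for series-parallel graphs using convex envelopes}, Networks \textbf{80} (2022).

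\bibitem{BBKM}
W.~Ben-Ameur, G.~Beraud-Sudreau, H.~Kerivin, and S.~Martin, \emph{On the delay-constrained maximum concurrent flow problem}, arXiv:2609.05068 (2026).

\bibitem{DL}
R.~A. DeVore and G.~G. Lorentz, \emph{Constructive approximation}, Springer, 1993.

\bibitem{EZ}
H.~Ehlich and K.~Zeller, \emph{Schwankung von Polynomen zwischen Gitterpunkten}, Mathematische Zeitschrift \textbf{86} (1964), 41--44.

\bibitem{JMW}
M.~Jach, D.~Michaels, and R.~Weismantel, \emph{The convex envelope of $(n-1)$-convex functions}, SIAM Journal on Optimization \textbf{19} (2008), 1451--1466.

\bibitem{Lovasz}
L.~Lov\'asz, \emph{Submodular functions and convexity}, Mathematical Programming: The State of the Art, Springer, 1983, pp.~235--257.

\bibitem{MP}
M.~Minsky and S.~Papert, \emph{Perceptrons}, MIT Press, 1969.

\bibitem{NS}
N.~Nisan and M.~Szegedy, \emph{On the degree of Boolean functions as real polynomials}, Computational Complexity \textbf{4} (1994), 301--313.

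\bibitem{RC}
T.~J. Rivlin and E.~W. Cheney, \emph{A comparison of uniform approximations on an interval and a finite subset thereof}, SIAM Journal on Numerical Analysis \textbf{3} (1966), 311--320.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

\bibitem{SV}
S.~Sachdeva and N.~K. Vishnoi, \emph{Faster algorithms via approximation theory}, Foundations and Trends in Theoretical Computer Science \textbf{9} (2014), 125--210.

\bibitem{TRX}
M.~Tawarmalani, J.-P.~P. Richard, and C.~Xiong, \emph{Explicit convex and concave envelopes through polyhedral subdivisions}, Mathematical Programming \textbf{138} (2013), 531--577.

\bibitem{WHT}
Z.~Wu, T.~He, and M.~Tawarmalani, \emph{Disjunctive submodular functions: envelopes and applications to inventory and 0-1 quadratic optimization}, arXiv:2609.30712 (2026).

\end{thebibliography}
\end{document}
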